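# Homotopy Algorithm for Box-Constrained Lasso: The Optimal Number of Iterations and Its Dependence on Rank and Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liang and Wang proved that a homotopy algorithm follows the regularization path of the box-constrained Lasso, provided that no ties and no degenerate indices occur. We give a variant that, in exact arithmetic, needs no assumption on the data. On every instance, its number of iterations is the least number of segments of any piecewise linear regularization path.

We then bound this number from both sides. For $m\times n$ designs with $m\le n$ and arbitrary box weights, its worst case lies between $\frac15(5n/(2m))^m$ and $\frac12(4en/m)^m$. For $m=n$ it lies between $5^n/5$ and $5^n/2$. If the weights are positive and their ratios are at most $\rho=\rho(n)$, the worst case over all designs with $n$ columns is $3^{n+o(n)}$ if and only if $\log\rho=o(n)$.

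**AMS Subject Classification:** 90C25, 90C20, 90C31

**Key Words:** Lasso, homotopy, box constraints, regularization path, degeneracy, iteration complexity

## 1. Introduction

The Lasso [1] is usually solved for a whole range of penalty parameters, and the homotopy method [2, 3] does this one linear segment at a time. Liang and Wang [4] extended the method to the Lasso with a weighted box constraint. Their main result, Theorem 2 of [4], says that the computed directions follow a regularization path and that the parameter strictly decreases. It assumes that a single index determines each step and that no index is degenerate. It does not bound the number of iterations.

Assumptions of this kind can be removed. Bringmann, Cremers, Krahmer and Möller [5] proved finite termination for the unconstrained Lasso with arbitrary data, taking directions from a nonnegative least squares problem. Gärtner, Giesen, Jaggi and Welsch [6] gave a pivoting method for parametric quadratic programs with singular Hessians. For general linear constraints, studied in [7], Hobson, Butcher and Lentati [8] recently proved termination within an explicit exponential bound. They require a design of full column rank, and their method may take more steps than the path has segments. For the length of the path, the benchmark is due to Mairal and Yu [9]: without constraints, the worst case is $(3^n-1)/2$ segments, not counting the one on which the solution is zero.

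Finite termination alone is therefore not new. In this work we ask how many iterations the box-constrained model needs, and we prove three results.

- For arbitrary data, including rank-deficient designs with non-unique solutions, our algorithm returns a path with the fewest possible segments, one per iteration (Theorem 1).
- With arbitrary weights, the worst-case number of iterations is $(\Theta(n/m))^m$ uniformly in $1\le m\le n$, and it is $\Theta(5^n)$ for $m=n$ (Theorems 2 and 3). For fixed $m$ the order is thus $n^m$, whereas it is $O(n^{\lfloor m/2\rfloor})$ without the box.
- With positive weights of ratio at most $\rho$, at most $\rho n(n+1)3^n$ iterations are needed, and some square designs need at least $\frac17\min\{\rho^{1/12}3^n,5^n\}$ (Theorems 2 and 3). So the growth rate exceeds that of the classical Lasso only when the weights are exponentially unequal.

Several ideas come from earlier work. The direction subproblem is the box version of those in [5, 8], and interpolation between solutions appears in [5]. Brauer, Lorenz and Tillmann [10] use linear programs to reach the next breakpoint in a different $\ell_1$ problem. The exclusion of opposite patterns, and the triangular matrix underlying our instances, are adapted from [9]. Nested zigzags in hyperplane arrangements were used by Fukuda and Kaluzny [11] for the criss-cross method, and by Rörig, Witte and Ziegler [12] for planar sections of zonotopes. The theorem of [12] is the linear programming counterpart of our bound for fixed $m$.

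## 2. A Homotopy Algorithm for Arbitrary Data

The model of [4] is

$$\min_x\ \tfrac12\|Ax-y\|_2^2+\lambda\|x\|_1\quad\text{s.t.}\quad\|Wx\|_\infty\le\kappa, \tag{1}$$

where $A=[a_1\ \dots\ a_n]\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$, $\kappa>0$ and $W=\mathrm{Diag}(w_1,\dots,w_n)$ with $w_i\ge0$. Put $u_i=\kappa/w_i\in(0,\infty]$, so that the constraint reads $|x_i|\le u_i$. A *regularization path* assigns a solution of (1) to each $\lambda$ in an interval.

Each coordinate can be in one of five states. Define

$$\chi(s)=\begin{cases}0,&|s|<1,\\ \operatorname{sgn}s,&|s|=1,\\ 2\operatorname{sgn}s,&|s|>1,\end{cases}$$

and apply $\chi$ to vectors coordinatewise. Define subsets of $\mathbb R$ by

$$J_i(0)=\{0\},\qquad J_i(\pm1)=\{s:0\le\pm s\le u_i\},\qquad J_i(\pm2)=\{\pm u_i\},$$

where $J_i(\pm2)$ is empty if $u_i=\infty$. For a *pattern* $\sigma\in\{0,\pm1,\pm2\}^n$, let $J(\sigma)=\prod_iJ_i(\sigma_i)$.

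Let $\lambda>0$, and let $c=A^T(y-Ax)$ be the vector of correlations. By convexity, $x$ solves (1) if and only if each $x_i$ minimizes $\lambda|s|-c_is$ over $|s|\le u_i$. Equivalently,

$$x\in J(\chi(c/\lambda)). \tag{2}$$

In particular, $x^0=0$ is optimal at $\lambda^0=\|A^Ty\|_\infty$.

Let $\bar\lambda\ge0$ be the target parameter. Suppose that $x^k$ is optimal at $\lambda^k>\bar\lambda$, and write $r^k=y-Ax^k$, $c^k=A^Tr^k$ and $\sigma^k=\chi(c^k/\lambda^k)$. An iteration has two parts.

**1. Find the direction of the fit.** Let $d^k$ be any solution of

$$\min_d\ \|Ad-r^k/\lambda^k\|_2^2\quad\text{s.t.}\quad
\begin{cases}d_i=0,&\text{if }|\sigma_i^k|\ne1,\\ \sigma_i^kd_i\ge0,&\text{if }|\sigma_i^k|=1,\ x_i^k=0,\\ \sigma_i^kd_i\le0,&\text{if }|\sigma_i^k|=1,\ |x_i^k|=u_i.\end{cases} \tag{3}$$

A solution exists because a linear image of a polyhedral cone is closed. Put $v^k=Ad^k$ and $q^k=A^T(r^k/\lambda^k-v^k)$. The pattern of the next segment will be

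$$\pi_i^k=\begin{cases}\sigma_i^k+\operatorname{sgn}q_i^k,&\text{if }|\sigma_i^k|=1,\\ \sigma_i^k,&\text{otherwise.}\end{cases} \tag{4}$$

**2. Find the step size and the next point.** When solutions are not unique, moving along $d^k$ until a ratio test fails can create unnecessary kinks, even infinitely many [5]. We keep only $v^k$ and $\pi^k$, and let $(\gamma^k,x^{k+1})$ be any solution of the linear program

$$\begin{array}{ll}\max\limits_{\gamma,x}&\gamma\\
\text{s.t.}&0\le\gamma\le\lambda^k-\bar\lambda,\quad Ax=Ax^k+\gamma v^k,\quad x\in J(\pi^k),\\
&|c_i^k-\gamma a_i^Tv^k|\le\lambda^k-\gamma\quad\text{if }\pi_i^k=0,\\
&\operatorname{sgn}(\pi_i^k)(c_i^k-\gamma a_i^Tv^k)\ge\lambda^k-\gamma\quad\text{if }|\pi_i^k|=2.\end{array} \tag{5}$$

If the columns with $|\pi_i^k|=1$ are linearly independent, the constraints force $x=x^k+\gamma d^k$, and (5) reduces to a ratio test as in [4].

**Algorithm 1.** Homotopy with maximal steps

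Step 1. Put $k=0$, $x^0=0$ and $\lambda^0=\|A^Ty\|_\infty$.

Step 2. If $\lambda^k\le\bar\lambda$, stop.

Step 3. Obtain $v^k$ from (3) and $\pi^k$ from (4).

Step 4. Obtain $(\gamma^k,x^{k+1})$ from (5), and put $\lambda^{k+1}=\lambda^k-\gamma^k$.

Step 5. Increase $k$ by one and return to Step 2.

## 3. Convergence Analysis

For $\lambda>0$, model (1) has a solution $x$. The loss is strictly convex in $Ax$, so the quantities

$$r(\lambda)=y-Ax,\quad t(\lambda)=\|x\|_1,\quad c(\lambda)=A^Tr(\lambda),\quad\sigma(\lambda)=\chi(c(\lambda)/\lambda)$$

do not depend on the solution chosen. Solutions satisfy $\|x\|_1\le\|y\|_2^2/(2\lambda)$, and limits of solutions are solutions. Hence $r$ and $t$ are continuous on $(0,\infty)$.

Let $\Lambda_\sigma=\{\lambda>0:\sigma(\lambda)=\sigma\}$. By (2), $\Lambda_0=(\lambda^0,\infty)$.

**Lemma 3.1.** *Each $\Lambda_\sigma$ is an interval, possibly empty or a point, on which $r$ is affine. If $\sigma\neq0$, then at least one of $\Lambda_\sigma$ and $\Lambda_{-\sigma}$ is empty.*

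*Proof.* Regard the response as a variable, and put

$$K_\sigma=\{(x,y',\lambda):\ \lambda>0,\ x\in J(\sigma),\ \chi(A^T(y'-Ax)/\lambda)=\sigma\}.$$

This set is defined by linear equations and by weak and strict linear inequalities, so it is convex. Together with (2), this proves the first claim.

Suppose that $(x,y,\lambda)\in K_\sigma$ and $(x',y,\lambda')\in K_{-\sigma}$. Then $(-x',-y,\lambda')\in K_\sigma$. Taking the midpoint, we find that $\sigma$ is the pattern of a solution for the response $0$. The only such solution is $0$, so $\sigma=0$. □

Thus $r$ is piecewise affine with finitely many breakpoints. A *piece* is a maximal subinterval of $(0,\lambda^0]$, of positive length, on which $r$ is affine. Let $N$ denote the number of pieces.

**Lemma 3.2.** *The pattern is constant in the interior of each piece. Moreover, $N$ is the number of nonzero patterns $\sigma$ for which $\Lambda_\sigma$ has positive length.*

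*Proof.* Let $x,x'$ be solutions at $\lambda,\lambda'\in\Lambda_\sigma$. They differ only in coordinates with $|\sigma_i|=1$. Therefore

$$c(\lambda)^T(x-x')=\lambda\,(t(\lambda)-t(\lambda')),\qquad c(\lambda')^T(x-x')=\lambda'\,(t(\lambda)-t(\lambda')).$$

Subtracting gives

$$-\|r(\lambda)-r(\lambda')\|_2^2=(\lambda-\lambda')(t(\lambda)-t(\lambda')).$$

So $dt/d\lambda=-\|dr/d\lambda\|_2^2$ outside a finite set. Since $t$ is continuous, it is affine on every piece.

Take $\alpha<\beta$ in one piece, and let $x(\lambda)$ interpolate linearly between solutions at $\alpha$ and $\beta$. This point is feasible, has residual $r(\lambda)$, and has $\ell_1$ norm at most $t(\lambda)$. Hence it is optimal at $\lambda$.

Suppose that $\sigma_i$ is not constant on $(\alpha,\beta)$. Then one of the affine functions $c_i(\lambda)\pm\lambda$ changes sign at an interior point. Near that point, (2) gives $x_i(\lambda)=0$ on one side and $|x_i(\lambda)|=u_i$ on the other. This is impossible for an affine function, which proves the first claim.

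Each piece therefore determines a nonzero pattern $\sigma$ with $\Lambda_\sigma$ of positive length. Conversely, by Lemma 3.1, each such $\Lambda_\sigma$ lies in a single piece. □

**Lemma 3.3.** *If $x^k$ is optimal at $\lambda^k>0$, then $x^k\in J(\pi^k)$. For all small $\gamma>0$, the point $x^k+\gamma d^k$ is optimal at $\lambda^k-\gamma$, and $\sigma(\lambda^k-\gamma)=\pi^k$.*

*Proof.* By the definition of $q^k$, the correlations of $x^k+\gamma d^k$ satisfy

$$\frac{c^k-\gamma A^Tv^k}{\lambda^k-\gamma}=\frac{c^k}{\lambda^k}+\frac{\gamma}{\lambda^k-\gamma}\,q^k. \tag{6}$$

For small $\gamma>0$, $\chi$ maps this vector to $\pi^k$. By (2), it remains to show that $x_i^k+\gamma d_i^k\in J_i(\pi_i^k)$ for small $\gamma\ge0$.

If $\pi_i^k=\sigma_i^k$, this follows from the constraints of (3). Otherwise $|\sigma_i^k|=1$ and $q_i^k\ne0$. The gradient of the objective of (3) at $d^k$ is $-2q^k$, so an active constraint must prevent $d_i$ from moving in the direction of $q_i^k$. There are two cases.

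- If $\sigma_i^kq_i^k>0$, then $d_i^k=0$, $x_i^k=\sigma_i^ku_i$ and $\pi_i^k=2\sigma_i^k$.
- If $\sigma_i^kq_i^k<0$, then $d_i^k=0$, $x_i^k=0$ and $\pi_i^k=0$.

The inclusion holds in both. □

**Theorem 1.** *Let the data of (1) be arbitrary, and let $0\le\bar\lambda<\lambda^0$. For any choice of solutions in (3) and (5), the sequence $\{\lambda^k\}$ strictly decreases and reaches $\bar\lambda$ in at most $N$ iterations, and in exactly $N$ if $\bar\lambda=0$. Linear interpolation of the points $(\lambda^k,x^k)$ gives a regularization path on $[\bar\lambda,\lambda^0]$. No piecewise linear regularization path on this interval has fewer segments than the algorithm has iterations.*

*Proof.* Assume that $x^k$ is optimal at $\lambda^k>\bar\lambda$ and that $\lambda^k$ is the upper end of a piece. This holds for $k=0$. Let $\alpha$ be the larger of $\bar\lambda$ and the lower end of this piece. We show that $\lambda^{k+1}=\alpha$.

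By Lemma 3.3 and (4), the pair $(0,x^k)$ is feasible in (5). Since $\gamma$ is bounded, (5) has a solution.

Let $(\gamma,x)$ be feasible with $\gamma<\lambda^k$. The correlations of $x$ are $c^k-\gamma A^Tv^k$. If $|\pi_i^k|=1$, then $q_i^k=0$, and (6) shows that the $i$th correlation equals $\pi_i^k(\lambda^k-\gamma)$. For the other indices we use the inequalities in (5) and the inclusions $J_i(0)\subset J_i(\pm1)$ and $J_i(\pm2)\subset J_i(\pm1)$. It follows that $x$ satisfies (2) at $\lambda^k-\gamma$.

The segment from $(0,x^k)$ to $(\gamma^k,x^{k+1})$ is feasible in (5), so it consists of solutions of (1). If $\lambda^{k+1}=0$, its endpoint is optimal by continuity. In particular, $r$ is affine on $(\lambda^{k+1},\lambda^k]$, and $\lambda^{k+1}\ge\alpha$.

Conversely, let $\lambda\in(\alpha,\lambda^k)$. Lemmas 3.2 and 3.3 give $r(\lambda)=r^k-(\lambda^k-\lambda)v^k$ and $\sigma(\lambda)=\pi^k$. Hence any solution at $\lambda$ is feasible in (5) with $\gamma=\lambda^k-\lambda$. This gives $\lambda^{k+1}\le\alpha$.

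By induction, the algorithm spends exactly one iteration on each piece that meets $(\bar\lambda,\lambda^0)$. On a linear segment of any regularization path, $r$ is affine. Every such path therefore needs a separate segment for each of these pieces. □

We now bound $N$. The next lemma shows that a coordinate can reach the opposite side of the box only if the $\ell_1$ norm grows by a fixed amount.

**Lemma 3.4.** *Let $\lambda>\lambda'>0$. If $\sigma_i(\lambda)\sigma_i(\lambda')<0$ and $|\sigma_i(\lambda')|=2$, then $t(\lambda')-t(\lambda)>2u_i$.*

*Proof.* Let $x,x'$ be solutions at $\lambda,\lambda'$, with correlations $c,c'$ and norms $t,t'$. By symmetry we may assume that $c_i\ge\lambda$, $x_i\ge0$ and $x_i'=-u_i$.

Coordinatewise optimality gives $c_j(x_j-x_j')\ge\lambda(|x_j|-|x_j'|)$ for every $j$. For $j=i$ we have the stronger inequality

$$c_i(x_i-x_i')\ge\lambda(x_i+u_i)=\lambda(|x_i|-|x_i'|)+2\lambda u_i.$$

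Hence $c^T(x-x')\ge\lambda(t-t')+2\lambda u_i$. Coordinatewise optimality of $x'$ gives $c'^T(x'-x)\ge\lambda'(t'-t)$. Adding the two inequalities, we obtain

$$0\ge-\|A(x-x')\|_2^2\ge2\lambda u_i-(\lambda-\lambda')(t'-t).$$

The claim follows because $0<\lambda-\lambda'<\lambda$. □

**Theorem 2.** *If $A$ has rank $R$, then*

$$N\le\frac12\sum_{k=1}^R4^k\binom nk\le\frac{5^n-1}2. \tag{7}$$

*If, in addition, all weights are positive and $\max_iw_i\le\rho\min_iw_i$, then*

$$N\le\rho\,n(n+1)\,3^n. \tag{8}$$

*Proof.* Let $F(n,R)$ be the largest number of values taken by $(\chi(f_1),\dots,\chi(f_n))$, where the $f_i$ are affine functions on an affine space of dimension $R$. Then $F(0,R)=F(n,0)=1$.

The first $n-1$ coordinates divide the space into convex classes. A constant $f_n$ splits none of them. Otherwise, a class that meets $h$ of the two hyperplanes $\{f_n=\pm1\}$ splits into at most $1+2h$ classes. Each hyperplane meets at most $F(n-1,R-1)$ classes. Thus

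$$F(n,R)\le F(n-1,R)+4F(n-1,R-1),$$

and induction gives $F(n,R)\le\sum_{k=0}^R4^k\binom nk$.

Every $\sigma(\lambda)$ belongs to $\{\chi(A^T\theta):\theta\in\operatorname{range}A\}$. This set contains $0$, is symmetric, and has at most $F(n,R)$ elements. By Lemma 3.1, at most half of its nonzero elements occur. Lemma 3.2 now gives (7).

For (8), select one parameter in the interior of each piece. The $N$ selected parameters have distinct patterns. The range of $t$ lies in $[0,n\max_iu_i]$, which is covered by $\lceil\rho n/2\rceil\le\rho n$ closed intervals of length $2\min_iu_i$. Fix one of these intervals, and list in decreasing order the selected parameters whose value of $t$ lies in it.

For each $i$, cut the list just before the first entry, if any, at which $\sigma_i$ has the sign opposite to that at an earlier entry. Before this cut, or throughout if there is none, $\sigma_i$ stays in $\{0,1,2\}$ or stays in $\{0,-1,-2\}$. From the cut onwards, every nonzero value of $\sigma_i$ is preceded by a value of the opposite sign. Lemma 3.4 then confines $\sigma_i$ to $\{-1,0,1\}$.

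The cuts for all $i$ divide the list into at most $n+1$ blocks. Within a block each coordinate takes at most three values, so the block has at most $3^n$ entries. Summing over blocks and intervals gives (8). □

## 4. Worst-Case Analysis

All our lower bounds come from one family of instances. The variables are arranged in levels. Every state of one level drives the next level through all of its states.

Let $n=n_0+\dots+n_{m-1}$ with all $n_j\ge1$. Define

$$\delta=\frac1{45\max_jn_j},\qquad Y=\frac{7n_0^2}\delta,\qquad\mu_l=1-\frac{l\delta}{n_0}\quad(0\le l\le n_0),$$

$$T_1=1,\qquad h_j=\frac{T_j}{4n_j+1},\qquad T_{j+1}=\frac{h_j}2\quad(1\le j<m).$$

Level $j$ has the variables $x_{jl}=\tau_{jl}\xi_{jl}$, $1\le l\le n_j$. Their scales and bounds are

$$\tau_{0l}=\frac{2Y}{\mu_{l-1}+\mu_l},\quad|\xi_{0l}|\le1;\qquad\tau_{jl}=4^{-j}(2l-1)h_j,\quad|\xi_{jl}|\le2h_j\quad(j\ge1). \tag{9}$$

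Put

$$X_j=\sum_l\xi_{jl},\qquad z_1=-1+2\sum_l(-1)^{l-1}\xi_{0l},\qquad z_{j+1}=z_j-2X_j\quad(1\le j<m).$$

These are affine functions of $x$. We define $A$ and $y$ by requiring that $y-Ax$ have the $m$ entries

$$Y-X_0,\qquad2^{-j}(z_j-X_j)\quad(1\le j<m). \tag{10}$$

With $\kappa=1$ and the weights given by the bounds in (9), this is an instance of (1).

We also allow a level $j\ge1$ with $n_j=1$ to be *widened*. This means that the bound $2h_j$ on $|\xi_{j1}|$ is replaced by any larger number. Put $P_j=1$ if level $j$ is widened, and $P_j=2n_j$ otherwise.

**Lemma 4.1.** *For this instance, at least $n_0\prod_{j=1}^{m-1}(2P_j+1)$ distinct nonzero patterns each hold on a subinterval of $[1-\delta,1]$ of positive length.*

*Proof.* Throughout, $x$ is a solution at some $\lambda\in[1-\delta,1]$.

*Step 1: the influence of later levels.* Write $\Delta_j=z_j-X_j$ and $E_j=\sum_{i=j}^{m-1}4^{-i}\Delta_i$, with $E_m=0$. For $j\ge1$, differentiating the loss shows that the correlation of $x_{jl}$ is $C_j/\tau_{jl}$, where

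$$C_j=4^{-j}\Delta_j+2E_{j+1}.$$

By (2), $C_jX_j\ge0$. For $i\ge j$ we have $\Delta_i=z_j-X_i-2\sum_{j\le k<i}X_k$. Therefore

$$\sum_{i\ge j}4^{-i}\Delta_i^2=z_jE_j-\sum_{k\ge j}C_kX_k\le z_jE_j.$$

Since $\sum_{i\ge j}4^{-i}\le4^{1-j}/3$, the Cauchy–Schwarz inequality gives $E_j^2\le\frac134^{1-j}z_jE_j$. Hence

$$E_j=\omega_jz_j\quad\text{for some }\omega_j\in[0,\,4^{1-j}/3]. \tag{11}$$

For $1\le j<m$, put $G_j=4^jC_j/(\lambda h_j)$ and $S_j=X_j/h_j$. From $\Delta_j=X_j+z_{j+1}$ and (11) we obtain

$$(\lambda G_j-S_j)h_j=\beta_jz_{j+1}\quad\text{for some }\beta_j\in[1,5/3]. \tag{12}$$

The numbers $\omega_j$ and $\beta_j$ may depend on $\lambda$.

*Step 2: level 0.* The correlation of $x_{0l}$, multiplied by $\tau_{0l}$, equals $Y-X_0-2(-1)^{l-1}E_1$. We have $|X_0|\le n_0$, and (11) gives $|E_1|\le|z_1|/3\le n_0$. So this quantity is within $3n_0$ of $Y$.

Moreover, $Y\delta/(2n_0)>3n_0$. By (9), it follows that $\lambda\tau_{0l}>Y+3n_0$ for $\lambda\ge\mu_{l-1}$, and $\lambda\tau_{0l}<Y-3n_0$ for $\lambda\le\mu_l$. In the first case the variable has state $0$ and $\xi_{0l}=0$. In the second it has state $2$ and $\xi_{0l}=1$.

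On $[\mu_l,\mu_{l-1}]$ we therefore have

$$\xi_{0l}=X_0-(l-1),\qquad z_1=(-1)^l(1-2\xi_{0l}).$$

By (10), the quantities $X_0,z_1,X_1,z_2,\dots$ are, in turn, affine functions of $r(\lambda)$ on this interval. So is each $C_j$. All of them are thus continuous functions of $\lambda$, independent of the solution chosen.

Call a compact interval *$j$-sweeping* if $z_j$ takes on it both a value $\ge T_j$ and a value $\le-T_j$. Such an interval has positive length. By continuity, $[\mu_l,\mu_{l-1}]$ contains a $1$-sweeping interval $L_l$ in whose interior $0<\xi_{0l}<1$. In that interior, level $0$ has the pattern $(2,\dots,2,1,0,\dots,0)$, with the $1$ in position $l$.

*Step 3: the states of level $j\ge1$.* The correlation of $x_{jl}$, divided by $\lambda$, is $G_j/(2l-1)$. Suppose first that the level is not widened. By (2), the point $(G_j,S_j)$ lies on a monotone staircase whose edges are indexed by the integers $|p|\le2n_j$:

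$$S_j=p,\ \ |G_j-p|\le1\quad(p\text{ even}),\qquad\qquad G_j=p,\ \ |S_j-p|\le1\quad(p\text{ odd}).$$

The two extreme edges are prolonged outwards to rays. The sum $s_j=G_j+S_j$ strictly increases along the staircase. Widening a level does not change the part of its staircase where $|s_j|\le3$.

In either case, if $|p|\le P_j$ and $|s_j-2p|<1$, then the point lies in the relative interior of edge $p$, and

$$G_j-S_j=(-1)^p(s_j-2p),\qquad|G_j|\le2n_j+1. \tag{13}$$

We then say that level $j$ has *label* $p$. The label determines the pattern of the level, and different labels give different patterns.

We claim that

$$z_j\ge T_j\ \Rightarrow\ s_j\ge2P_j+1,\qquad z_j\le-T_j\ \Rightarrow\ s_j\le-(2P_j+1). \tag{14}$$

By (12),

$$z_j/h_j=2S_j+(\lambda G_j-S_j)/\beta_j.$$

If $s_j\le0$, then $G_j,S_j\le0$, and so $z_j\le0$. If $0<s_j<2P_j+1$, then $G_j\ge0$ and $0\le S_j\le2n_j$. Using $\lambda\le1\le\beta_j$, we get

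$$z_j/h_j\le2S_j+\max\{G_j-S_j,0\}=\max\{s_j,2S_j\}<4n_j+1,$$

that is, $z_j<T_j$. This proves the first implication in (14). The second is symmetric.

*Step 4: nesting.* Let $L\subset L_l$ be $j$-sweeping, with $1\le j<m$, and let $|p|\le P_j$. By (14) and continuity, $s_j$ maps some compact interval $L'\subset L$ onto $[2p-\frac9{10},\,2p+\frac9{10}]$. Level $j$ has label $p$ throughout $L'$.

By (13), $G_j-S_j$ takes both values $\pm\frac9{10}$ on $L'$, and

$$|\lambda G_j-G_j|\le\delta(2n_j+1)\le\tfrac1{15}.$$

Hence $\lambda G_j-S_j$ takes a value $\ge\frac56$ and a value $\le-\frac56$. By (12), $z_{j+1}$ takes a value $\ge h_j/2=T_{j+1}$ and a value $\le-T_{j+1}$. Thus $L'$ is $(j+1)$-sweeping.

Starting from any of the $n_0$ intervals $L_l$, we can therefore prescribe the labels of levels $1,\dots,m-1$ one after another. Each choice ends with an interval of positive length, in whose interior the whole pattern is constant and nonzero. Different choices give different patterns. □

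Let $N(m,n)$ be the largest value of $N$ over all instances with an $m\times n$ design. Let $N_\rho(n)$ be its largest value over all instances with $n$ columns, any number of rows, and positive weights satisfying $\max_iw_i\le\rho\min_iw_i$. By Theorem 1, these are the worst-case iteration counts of Algorithm 1. They are also lower bounds on the worst case of every exact method that produces one linear segment per iteration.

**Theorem 3.**

*(a) For all $1\le m\le n$,*

$$\frac15\Big(\frac{5n}{2m}\Big)^m\le\frac15\Big(4\Big\lfloor\frac nm\Big\rfloor+1\Big)^m\le N(m,n)\le\frac12\Big(\frac{4en}m\Big)^m.$$

*Moreover, $5^{n-1}\le N(n,n)\le(5^n-1)/2$.*

*(b) For all $n\ge1$ and $\rho\ge1$,*

$$\tfrac17\min\{\rho^{1/12}3^n,\ 5^n\}\le N_\rho(n)\le\min\{\rho\,n(n+1)3^n,\ 5^n/2\},$$

*and square designs suffice for the lower bound. In particular, $N_{\rho(n)}(n)=3^{n+o(n)}$ if and only if $\log\rho(n)=o(n)$.*

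*(c) For fixed $m\ge2$, there are $m\times n$ instances with $W=I$ and $N=\Omega(n^{m-1})$.*

*Proof.* The upper bounds follow from Theorem 2 and the inequality $\sum_{k\le m}\binom nk\le(en/m)^m$. For the lower bounds we combine Lemmas 3.2 and 4.1.

(a) Let $a=\lfloor n/m\rfloor$. Take all $n_j\ge a$ and widen no level. Then

$$N\ge a(4a+1)^{m-1}\ge(4a+1)^m/5.$$

Also $4a+1\ge\frac52(a+1)\ge\frac{5n}{2m}$. For $m=n$ the bound is $5^{n-1}$.

(b) Take $m=n$ and all $n_j=1$. Then $\delta=1/45$, $Y=315$ and $h_j=2\cdot10^{-j}$. By (9), the bounds on the variables $x_{j1}$ are

$$u_0=315\cdot\tfrac{90}{89}<320,\qquad u_j=8\cdot400^{-j}\quad(j\ge1).$$

Let $b$ be the largest integer in $\{0,\dots,n-1\}$ such that $b=0$ or $40\cdot400^b\le\rho$. Widen every level $j>b$ so that $u_j=u_0$. The weight ratio is then $1$ if $b=0$, and less than $40\cdot400^b$ otherwise. So it is at most $\rho$, and

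$$N\ge5^b\,3^{n-1-b}.$$

If $b=n-1$, this exceeds $5^n/7$. Otherwise $\rho<40\cdot400^{b+1}$. Since $40<(7/5)^{12}$ and $400<(5/3)^{12}$, we get $\rho^{1/12}<\frac73(5/3)^b$. Hence $N>\rho^{1/12}3^n/7$. The last assertion follows by taking logarithms in the two bounds.

(c) For large $n$, let $n'=\lfloor(n-1)/3\rfloor$. Take the instance $(A,y,u)$ of part (a) with $m-1$ rows and $n'$ columns. Let $\eta>0$ be small, with $\eta u_i\le1$ for all $i$. Form a new instance with $W=I$, $\kappa=1$ and response $(n'+1,\sqrt\eta\,y)$. Its columns are

$$b_i^\pm=(1-\eta u_i,\ \pm\sqrt\eta\,u_ia_i)\qquad(1\le i\le n'),$$

together with $n'+1$ copies of $(1,0)$ and enough zero columns to make $n$ in total.

Let $x$ solve the old instance at $\lambda\in[1-\delta,1]$. Give $b_i^\pm$ the coefficient $\max\{\pm x_i,0\}/u_i$, and give the zero columns the coefficient $0$. Give the copies of $(1,0)$ equal coefficients with sum

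$$n'+1-\lambda-\sum_i(1-\eta u_i)\frac{|x_i|}{u_i}\ \in[0,n'+1].$$

All coefficients lie in $[0,1]$, and the new residual is $(\lambda,\sqrt\eta\,r(\lambda))$.

The copies of $(1,0)$ have correlation $\lambda$. The column $b_i^\pm$ has correlation $\lambda+\eta u_i(\pm c_i(\lambda)-\lambda)$, which is positive on all of $[1-\delta,1]$ when $\eta$ is small. If it is below $\lambda$, then $\pm x_i\le0$ and the coefficient is $0$. If it is above $\lambda$, then $\pm x_i=u_i$ and the coefficient is $1$. Thus (2) holds for the new instance.

The new residual therefore has the same breakpoints in $(1-\delta,1)$ as $r$. There are $\Omega(n^{m-1})$ of them. □

The lower bounds in (a) do not depend on degeneracy or on parallel columns. On each interval found in Lemma 4.1, at most one variable per level has state $\pm1$. In the interior of the interval, that variable is nonzero and strictly inside its bounds. The columns of these variables are linearly independent, by the triangular form of (10). Their values solve a nonsingular linear system, and all remaining inequalities in (2) are strict. Each counted pattern therefore survives every sufficiently small perturbation of $A$, $y$ and the weights.

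## 5. Concluding Remarks

Algorithm 1 gives the conclusion of Theorem 2 of [4] without its two assumptions, and it uses the least possible number of segments on every instance.

The box changes the worst case of this number in two ways. First, it raises the exponent for a fixed number of rows. When $W=0$, the patterns correspond to faces of the polytope $\{\theta\in\operatorname{range}A:\|A^T\theta\|_\infty\le1\}$. A polytope of dimension at most $m$ with at most $2n$ facets has $O(n^{\lfloor m/2\rfloor})$ faces for fixed $m$ [13], whereas a weighted box gives order $n^m$. Second, the box raises the growth rate for square designs from $3$ to $5$, but only if the weights are allowed to be exponentially unequal.

Some gaps remain. The bounds in Theorem 3(a) differ by a factor $2^{O(m)}$ in general, and by a factor below $5/2$ for $m=n$. The exponents of $\rho$ in Theorem 3(b) are $1/12$ and $1$. For $W=I$ and fixed $m$, we have placed the worst case only between the orders $n^{m-1}$ and $n^m$.
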